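# Testing Mallows model against Generalized Mallows model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rankings are needed to decide whether a Generalized Mallows model over $m$ items is a single parameter Mallows model or is $\varepsilon$-far from every such model. The question was raised by Busa-Fekete, Fotakis, Szörényi and Zampetakis. When the central ranking is known, $\tilde O(\sqrt m/\varepsilon^2)$ samples suffice. Our main result is that, when the central ranking is unknown, the sample complexity is
$$\Theta\!\left(\frac{m}{\varepsilon^2\log m}\right)$$
for $m^{-c_0}\le\varepsilon\le\varepsilon_0$, where $c_0$ and $\varepsilon_0$ are absolute constants. The optimal test runs in polynomial time and makes no assumption on the spread parameters. It rests on a structure theorem: the distance of a generalized model from the Mallows family is controlled, with a dimension-free constant, by the position distributions of single items.

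## 1 Introduction

The Mallows model [15] describes noisy rankings by a central ranking and one spread parameter. The Generalized Mallows model [8] gives each item its own spread parameter. Anyone who fits these models has to decide whether the additional parameters are needed. Busa-Fekete, Fotakis, Szörényi and Zampetakis [4] constructed identity tests that are valid when the data is promised to follow a single parameter model. They closed by asking whether this promise can itself be tested against the generalized model.

There are about $m$ parameters to compare, which suggests a $\chi^2$ test with about $\sqrt m/\varepsilon^2$ samples. We show that this guess is off by a factor of almost $\sqrt m$. The reason is that a change of the spread parameters can imitate a change of the central ranking. Our results are the following.

- With known central ranking, $\tilde O(\sqrt m/\varepsilon^2)$ samples suffice.
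- With unknown central ranking, every test needs $\Omega(m/(\varepsilon^2\log m))$ samples, even if the spread parameter of the null hypothesis is given.
- A polynomial-time test matches this bound for $\varepsilon\ge m^{-c_0}$, uniformly over all spread parameters in $[0,1]$. Testing is therefore strictly easier than learning, which needs $\Omega(m/\varepsilon^2)$ samples [3].

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the problem and the main theorem. Sections 5 and 6 treat known and unknown central rankings, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related work

The closest work is [4], where both hypotheses are single parameter models and the null is fully specified. Uniformity testing against Mallows alternatives is studied in [5], and learning of generalized models in [3]. Liu and Moitra [14] characterize the total variation distance between two Mallows models with a common spread by the $\ell_2$ distance of their centers. Our structure theorem is in the same spirit, but one of its two models has $m-1$ unrestricted spread parameters. We know of no earlier sample complexity result for the composite problem considered here.

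Logarithmic savings through moment matching are familiar from functional estimation [12, 19]. The link between unknown permutations and deconvolution appears in [16], and testing a discrete distribution under relabeling is studied in [6]. Our test uses deconvolution kernels [18].

Mixtures of product measures over permutations are analysed in [10, 13]. Our lower bound concerns mixtures whose components are not product measures. We adapt the orthogonal expansion used in [10], and the "blanket" or "clone" decomposition from the shuffle model of privacy [1, 7].

## 3 Preliminaries and Notation

**Generalized Mallows model.** For $\sigma\in S_m$, let $\sigma(i)$ be the position of item $i$. Name the items by their positions in the central ranking, and put $V_j=\#\{i<j:\sigma(i)>\sigma(j)\}$. As in [3], the generalized model gives $\sigma$ probability proportional to $\prod_j\phi_j^{V_j}$, where $\phi_j=e^{-\beta_j}\in[0,1]$.

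The $V_j$ are independent. The law of $V_j$ is the truncated geometric law $\mathrm{TG}_j(\phi_j)$, with weights $\phi_j^v$ on $\{0,\dots,j-1\}$. We write $R_j=j-V_j$ for the rank of $j$ among the items $1,\dots,j$.

Let $\mathcal G$ be the family of these models, with arbitrary central ranking. Let $\mathcal R_\phi$ consist of those with all $\phi_j=\phi$, and let $\mathcal R=\bigcup_\phi\mathcal R_\phi$.

**Lifting.** Let $X_i$ be the $\sigma(i)$-th smallest of $m$ independent uniform variables on $[0,1]$. Passing from $\sigma$ to $X$ preserves total variation distances. For finite $\beta_j$, the density of $X$ is proportional to
$$\exp\Big(\tfrac12\sum_{i<j}W_{ij}\operatorname{sgn}(x_i-x_j)\Big),\qquad W_{ji}=-W_{ij}=\beta_j\quad(i<j).\tag{1}$$

**Metrics and conventions.** Besides $\mathrm{d_{TV}}$ we use the Hellinger distance, $\mathrm d_{\rm H}^2(p,q)=1-\int\sqrt{pq}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $m$ exceeds a sufficiently large absolute constant. We write $F(x)=1/(1+e^{-x})$ and $\operatorname{logit}=F^{-1}$. The $k$-th smallest entry of a vector $a$ is $a_{(k)}$.

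## 4 Testing the single parameter hypothesis

A test receives independent samples from an unknown $P\in\mathcal G$ and distinguishes
$$H_0:P\in\mathcal R\qquad\text{from}\qquad H_1:\mathrm{d_{TV}}(P,\mathcal R)>\varepsilon .$$
Let $n^*(m,\varepsilon)$ be the least sample size for which both error probabilities can be made at most $1/3$.

**Theorem 4.1** *There are absolute constants $c_0,\varepsilon_0>0$ such that, for $m^{-c_0}\le\varepsilon\le\varepsilon_0$,*
$$n^*(m,\varepsilon)\asymp\frac{m}{\varepsilon^2\log m}.$$
*The upper bound is attained in polynomial time. The lower bound holds for all $0<\varepsilon\le\varepsilon_0$.*

**Remark 1** *(Reduction to a given spread.)* By Lemma A.1, Mallows models with a common center and spreads $\phi,\psi$ are at Hellinger distance $O(m^{3/2}|\sqrt\phi-\sqrt\psi|)$. So there is a grid of $O(m^{3/2}\sqrt n)$ spreads in $(0,1)$ with the following property: $n$ samples from any Mallows model are within total variation $0.01$ of $n$ samples from a model on the grid. It thus suffices to test $\mathcal R_\phi$ with small error for each grid value, reusing the samples, and to accept if some value is accepted.

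## 5 Testing with known central ranking

**Proposition 5.1** *If the central ranking is known, then $O(\sqrt m\log(1/\delta)/\varepsilon^2)$ samples distinguish a given Mallows model from all $\varepsilon$-far generalized models with that center, with error probability $\delta$. If the spread is not given, $O(\sqrt m\log(m/\varepsilon)/\varepsilon^2)$ samples suffice for error probability $1/3$.*

The test keeps one bit of each $V_j$. The proof is in Appendix A.

## 6 Testing with unknown central ranking

### 6.1 Cutting a ranking at a random position

Fix $\phi=e^{-\beta}\in(0,1)$. For $x\in\mathbb R$, let $K_x$ be a sum of independent Bernoulli variables with means $F(x-\beta i)$, $i\in[m]$, drawn independently of $\sigma$. Define
$$Y_j(x)=\mathbb 1\{\sigma(j)\le K_x\},\qquad p_j(x)=\mathbb E_PY_j(x).$$
The tester can generate these bits without knowing the center. The next lemma is a form of the known $q$-exchangeability of the Mallows model [9].

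**Lemma 6.1** *Under the model in $\mathcal R_\phi$ with center $\pi$, and for each fixed $x$, the bits $Y_j(x)$ are independent with means $F(x-\beta\pi(j))$.*

*Proof.* If the first $k$ positions hold the set $S$, there are $\sum_{j\in S}\pi(j)-k(k+1)/2$ inversions between $S$ and its complement. Summing over the orders inside the two parts gives a factor that depends only on $k$. So, given $K_x=k$, the set $S$ has probability proportional to $\prod_{j\in S}e^{-\beta\pi(j)}$. The stated independent bits have the same law given their sum, and their sum has the law of $K_x$. ∎

Under the null, then, each $p_j$ is a shifted logistic curve, and the shifts form an arithmetic progression. Within $\mathcal G$ this has a robust converse. Put $\ell=\min\{m,1/\beta\}$ and $\tau=m^{-1/50}$.

**Theorem 6.2** *Let $0<\beta\le2m^{-1/10}$ and $P\in\mathcal G$. Suppose there are reals $\eta_j\ge-\tau$ and integers $x_j$ with $|x_j-\eta_j|\le3$ such that*

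*(A) $\sum_j\big(p_j(x_j+z)-F(x_j+z-\eta_j)\big)^2\le\tau^2$ for every real $z$;*

*(B) $|\operatorname{Cov}(Y_i(0),Y_j(0))|\le\tau$ for all $i\ne j$.*

*Then, for an absolute constant $c_1>0$,*
$$\mathrm{d_{TV}}(P,\mathcal R_\phi)\lesssim\Big(\sum_{k\le\ell}(\eta_{(k)}-\beta k)^2\Big)^{1/2}+m^{-c_1}.$$

The proof is in Appendix B. The nearby Mallows model need not have the same center as $P$.

### 6.2 An optimal test

Conditions (A) and (B) are cheap to check. Estimating the shifts one by one from $n$ samples leaves a total squared error of order $m/n$, which would force $n\gtrsim m/\varepsilon^2$. But Theorem 6.2 involves only the sorted shifts. These can be resolved by deconvolution at a scale that is smaller than the noise by a factor $\sqrt{\log m}$.

**Algorithm 1** Test of $\mathcal R_\phi$ with unknown central ranking

0. If $1-\phi\ge m^{-1/10}$, certify the center from adjacent pairs, apply Proposition 5.1, and stop.
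1. Estimate the shifts and the covariances of the bits. Reject on a large deviation.
2. Check (A) with an unbiased estimate of a sum of squares.
3. Compare a deconvolved counting function of the shifts with that of $\beta,2\beta,\dots,m\beta$. Accept if all checks pass.

**Theorem 6.3** *For $\varepsilon\ge m^{-c_0}$, Algorithm 1 uses $O(m/(\varepsilon^2\log m))$ samples and polynomial time. For $P\in\mathcal G$, it distinguishes $P\in\mathcal R_\phi$ from $\mathrm{d_{TV}}(P,\mathcal R_\phi)>\varepsilon$ with error probability $O(m^{-0.1})$.*

Appendix C specifies the steps and proves the theorem.

To obtain the upper bound of Theorem 4.1, run Algorithm 1 on 40 independent data sets for each of the at most $m^3$ grid values of Remark 1. Accept if some value passes all 40 runs. A null model is accepted with probability at least $0.99-o(1)$, and an alternative with probability $O(m^3m^{-4})$.

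### 6.3 A matching lower bound

**Theorem 6.4** *For every $\varepsilon\le\varepsilon_0$ there is a $\phi$ such that distinguishing $\mathcal R_\phi$ from $\{P\in\mathcal G:\mathrm{d_{TV}}(P,\mathcal R)>\varepsilon\}$ requires $\Omega(m/(\varepsilon^2\log m))$ samples.*

The proof is in Appendix D and completes the proof of Theorem 4.1. We perturb the spread parameters so that the density of the shifts oscillates about $\log m$ times. After a random relabeling of the items, sampling noise hides the oscillation.

**Remark 2** The hard instances have $1-\phi\asymp\varepsilon m^{-3/2}\log m$. It is necessary that $\phi$ be close to 1: for fixed $\phi<1$, Step 0 needs only $O(\sqrt m\log m/\varepsilon^2)$ samples.

## 7 Conclusion and Future Work

Testing the Mallows model against the generalized model takes $\Theta(m/(\varepsilon^2\log m))$ samples, almost all of which are the price of the unknown central ranking. Our upper bound does not cover $\varepsilon<m^{-c_0}$, and we have not tried to make its constants practical. It would also be interesting to treat the variant in which spread parameters are attached to positions instead of items.

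## A Basic lemmas and proof of Proposition 5.1

Notation introduced in an appendix is local to it, except for that of Lemma A.2.

**Lemma A.1** *Let $j\ge2$, $d=\min\{j,1/(1-\phi)\}$ and $s=\lceil d/2\rceil$. Let $a(\psi)=\mathbb P(V\ge s)$ for $V\sim\mathrm{TG}_j(\psi)$. For all $\phi,\psi\in[0,1]$,*
$$\mathrm{d_H}\big(\mathrm{TG}_j(\phi),\mathrm{TG}_j(\psi)\big)\asymp\mathrm{d_H}\big(\mathrm{Ber}(a(\phi)),\mathrm{Ber}(a(\psi))\big)\asymp\min\{1,d|\sqrt\phi-\sqrt\psi|\}.$$

*Proof.* Put $u=\sqrt\psi$, and first let $d|u-\sqrt\phi|\le1/4$. Then $|\psi-\phi|\le1/(2d)$, which gives
$$\mathbb EV^2\lesssim\psi d^2,\qquad a\ge\psi^s(j-s)/j\gtrsim\psi,\qquad1-a\ge\max\{s/j,1-\psi^s\}\gtrsim1.$$
The Fisher information in $u$ is $4\operatorname{Var}(V)/\psi\lesssim d^2$. Also
$$\frac{d\sqrt a}{du}=\frac{\operatorname{Cov}(V,\mathbb 1\{V\ge s\})}{u\sqrt a}\ge\frac{\sqrt a\,(1-a)s}{2u}\gtrsim d.$$
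Integrate these bounds and use data processing. Outside this range, use that $a$ is monotone. ∎

*Proof of Proposition 5.1.* Replace each $V_j$ by the bit of Lemma A.1. For product measures, $\mathrm d_{\rm H}^2$ is comparable to the minimum of 1 and the sum of the coordinatewise values. So an $\varepsilon$-far model gives a product law on bits at Hellinger distance $\gtrsim\varepsilon$ from the null one.

By [2, Theorem 2.3], $O(\sqrt m/\varepsilon^2)$ samples and polynomial time distinguish, with probability $2/3$, a known product law on $m$ bits from all product laws at Hellinger distance $\gtrsim\varepsilon$. Amplify by majority. The second claim follows from Remark 1. ∎

For a product measure $\mu$ and $Z=\sum_if_i(X_i)+\sum_{i<j}h_{ij}(X_i,X_j)$, let $\mu^Z$ be the probability measure proportional to $e^Z\mu$. Writing $h_{ji}$ for the same random variable as $h_{ij}$, define
$$[Z]^2=\sum_{i<j}\|h_{ij}\|_\infty^2+\sum_i\Big\|f_i+\sum_{j\ne i}\mathbb E_\mu(h_{ij}\mid X_i)\Big\|_\infty^2 .$$

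**Lemma A.2** *There is an absolute $c>0$ such that the following hold.*

1. *If $[Z],[Z']\le c$, then $\|d\mu^Z/d\mu\|_{L^2(\mu)}\le2$ and $\mathrm{d_H}(\mu^Z,\mu^{Z'})\lesssim[Z-Z']$.*
2. *If $\omega^2=\sum\|h_{ij}\|_\infty^2\le c$, then $\mu^Z$ is within total variation $O(\omega)$ of the product of its marginals.*

*Proof.* The Hoeffding decomposition writes $Z-\mathbb EZ$ as a sum of independent centered terms plus a sum of pair terms centered in each variable. Martingale differences satisfy $\|\sum d_k\|_p^2\le(p-1)\sum\|d_k\|_p^2$ for $p\ge2$ [17]. Apply this once to the first sum and twice to the second. This gives $\|Z-\mathbb EZ\|_p\lesssim p[Z]$. Hence $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\lesssim\lambda^2[Z]^2$ when $|\lambda|[Z]$ is small.

The $L^2$ bound follows, and it holds along the whole segment from $Z$ to $Z'$. The Fisher information on this segment is the variance of $Z-Z'$. By Cauchy–Schwarz and the case $p=4$, it is $O([Z-Z']^2)$. This proves part 1.

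For part 2, let $P=\mu^Z$ and let $\nu$ be the product of its marginals. Then $\log(dP/d\nu)$ is a sum of one-variable functions plus $Z_2$, the doubly centered part of $Z$ under $\nu$. The one-variable functions have the same means under $P$ and $\nu$. Therefore
$$\mathrm{D_{KL}}(P\|\nu)\le\mathrm{D_{KL}}(P\|\nu)+\mathrm{D_{KL}}(\nu\|P)=\mathbb E_PZ_2\le\tfrac12\mathrm{D_{KL}}(P\|\nu)+\tfrac12\log\mathbb E_\nu e^{2Z_2},$$
by the variational formula for relative entropy. The last term is $O(\omega^2)$. Apply Pinsker's inequality. ∎

## B Proof of Theorem 6.2

Name the items so that the center of $P$ is the identity. Let $Q\in\mathcal R_\phi$ have the same center. Put
$$L=1/\beta,\quad\ell_j=\min\{j,L\},\quad b_j=\beta_j-\beta,\quad\delta_j=\min\{1,\ell_j|b_j|\},\quad q_j(x)=F(x-\beta j).$$
We first show that the late items have nearly the correct spread. We then show that the early items interact so weakly that their marginals determine their joint law.

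Let $N_j(x)=\sum_{i\le j}Y_i(x)$. Then
$$N_m=K_x,\qquad Y_j=\mathbb 1\{R_j\le N_j\},\qquad N_{j-1}=N_j-Y_j.\tag{2}$$
So $N_j$ depends only on $K_x,R_{j+1},\dots,R_m$, and $N_{j-1}$ is nondecreasing in $N_j$. Let $N_j^\circ(x)$ have the law of $N_j(x)$ under $Q$.

For real $N\in[0,j]$, define $g_{j,b}(N)=(e^{bN}-1)/(e^{bj}-1)$ and $g_j=g_{j,\beta}$. Then $p_j=\mathbb Eg_{j,\beta_j}(N_j)$, and
$$0\le g_{j,b}'\le b+1/j,\qquad g_j'(N)\le2e^{-\beta(j-N)}/\ell_j,\qquad g_j''=\beta g_j'.\tag{3}$$
We have $\operatorname{logit}g_{j,b}(N)=\log\sinh\frac{bN}2-\log\sinh\frac{b(j-N)}2-\frac{bj}2$. With $\omega(y)=(y\coth y)'\asymp\min\{1,y\}$, this gives
$$\partial_b\partial_N\operatorname{logit}g_{j,b}(N)=\tfrac12\omega\big(\tfrac{bN}2\big)+\tfrac12\omega\big(\tfrac{b(j-N)}2\big)\asymp\min\{1,bj\}.\tag{4}$$
Let $H_j(x)=\int_0^jF(x-\beta s)\,ds$. Direct integration and Lemma 6.1 give
$$g_j(H_j(x))=q_j(x),\qquad\mathbb E\big(N_j^\circ(x)-H_j(x)\big)^2\lesssim\ell_j.\tag{5}$$

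Let $I$ be a set of items with $\|\delta_I\|_2\le1/4$. The likelihood ratio $\Lambda_I$ of $(R_l)_{l\in I}$ under $P$ against $Q$ satisfies, in $L^2(Q)$,
$$\|\Lambda_I-1\|\lesssim\|\delta_I\|_2,\qquad\Big\|\Lambda_I-1-\sum_{l\in I}b_l(R_l-\mathbb E_QR_l)\Big\|\lesssim\|\delta_I\|_2^2.\tag{6}$$
Indeed, $V_l/\ell_l$ has an exponential tail. So the $l$-th factor equals $1+b_l(R_l-\mathbb ER_l)$ plus a centered remainder of norm $O(\delta_l^2)$, and the factors are independent.

### B.1 One item

**Lemma B.1** *Let $\Phi_j(x)=\mathbb Eg_{j,\beta_j}(N_j^\circ(x))$. Suppose $\sup_x|\Phi_j(x)-F(x-\eta)|\le\kappa$, where $\kappa\ge\ell_j^{-1/2}$ is below a small absolute constant. Then $\delta_j+|\eta-\beta j|\lesssim\sqrt\kappa$.*

*Proof.* We first exclude $\beta_j\ell_j\ge A$, for a large constant $A$. In that case $|g_{j,\beta_j}(N)-\phi_j^{j-N}|\le e^{-A}$. So $\Phi_j$ is within $e^{-A}$ of
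$$G(x)=\prod_{i\le j}\big(1-(1-\phi_j)F(\beta i-x)\big).$$
Since $-\log G(\beta j+10)\gtrsim\min\{A,\ell_j\}$, we get $\eta\ge\beta j+10$. For $x\ge\beta j+7$, the value $-\log G(x)$ is within one percent of $(1-\phi_j)\sum_{i\le j}e^{\beta i-x}$. Thus $G(\eta-3)\le G(\eta)^{19}\le0.51^{19}$. This contradicts $F(-3)>0.04$.

Hence $g_{j,\beta_j}$ is $O(1/\ell_j)$-Lipschitz, and (5) gives $g_{j,\beta_j}(H_j(x))=F(x-\eta)+O(\kappa)$. It follows that the interval $[H_j(\eta),H_j(\eta+1)]$ has length $\gtrsim\ell_j$. Over this interval $\operatorname{logit}g_{j,\beta_j}$ increases by $1+O(\kappa)$, while $\operatorname{logit}g_j$ increases by exactly 1. Integrating (4),
$$\kappa\gtrsim\ell_j\Big|\int_\beta^{\beta_j}\min\{1,bj\}\,db\Big|\gtrsim\delta_j^2.$$
Finally, $|\Phi_j-q_j|\lesssim\delta_j$ by (6), which bounds $|\eta-\beta j|$. ∎

### B.2 Late items

Let $\zeta=m^{-\alpha}$ and $J_0=\min\{m,\lfloor\zeta L\rfloor\}$. The small absolute constant $\alpha>0$ is fixed in the next proof, and it satisfies $\zeta\ge\tau^{1/8}$.

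**Lemma B.2** *Let $j_*>J_0$, and suppose $\Delta=\|(\delta_j)_{j\ge j_*}\|_2\le\tau^{1/4}$. Then $\Delta\le\tau^{3/4}$ and $\sum_{j\ge j_*}(\eta_j-\beta j)^2\le\tau$.*

*Proof.* Vectors in this proof are indexed by $j\ge j_*$. We examine item $j$ at the two thresholds $x\in\{\xi_j,\xi_j+1\}$, where $\xi_j=\lfloor\beta j\rfloor-w$ and $w$ is a large integer constant. Hidden constants may depend on $w$ unless we say otherwise.

By (6) and (A), $|\eta_j-\beta j|\le1$. So $x-x_j$ takes $O(1)$ values, and (A) shows that the vector of differences $\operatorname{logit}p_j(x)-(x-\eta_j)$ has norm $O(\tau)$.

*Linearization.* Group the items by $a=\lfloor\beta j\rfloor$, and let $I_a=\{l\ge j_*:a\le\beta l\le a+40\log m\}$. For the thresholds of group $a$, we have $K_x\le L(a+12\log m)$ except with probability $m^{-11}$. Items $l$ beyond $I_a$ have $\beta_l\ge\beta/2$. So, under both $P$ and $Q$, all of them have $R_l>K_x$ except with probability $m^{-10}$. By (2),
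$$p_j(x)=\mathbb E_Q[\Lambda_{I_a}Y_j(x)]+O(m^{-10}).$$

The bits are independent under $Q$, so Bessel's inequality applies within each group. Each $l$ lies in $O(\log m)$ of the sets $I_a$. Hence (6) gives
$$\|p-q\|_2\lesssim\Delta\sqrt{\log m}+m^{-9}.\tag{7}$$
It also gives $p_j-q_j=\sum_{l\in I_a,\,l\ge j}b_l\operatorname{Cov}_Q(R_l,Y_j)$, up to an error vector of norm $O(\Delta^2\sqrt{\log m}+m^{-9})$.

*The covariances.* Let $c_l=\partial_b\operatorname{logit}g_{l,b}$ at $b=\beta$. By (4), $c_l'\asymp\min\{1,\beta l\}$ and $|c_l''|\lesssim\beta$. Also $|c_l(l)|=L-l/(e^{\beta l}-1)\le\ell_l$. Together with (3), these give $|c_lg_l'|(N)\lesssim e^{-\beta(l-N)/2}$. By (2),
$$\mathbb E_Q[R_l-\mathbb ER_l\mid Y_1,\dots,Y_l]=\psi(N_l,Y_l),\qquad\psi(N,y)=c_l(N)(y-g_l(N)).$$
The bounds above show $|\partial_N^2\psi|\lesssim1/\ell_l$. For $j<l$, put $N'=N_l-Y_j$. Independence of the bits and (5) yield
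$$\frac{\operatorname{Cov}_Q(R_l,Y_j)}{q_j(1-q_j)}=\mathbb E[\psi(N'+1,Y_l)-\psi(N',Y_l)]=-k_l(x)+O(\ell_l^{-1/2}),$$
where $k_l(x)=(c_lg_l')(H_l(x))$. Here we used $\mathbb E_QY_l=g_l(H_l(x))$.

For $l=j$, the function $c_jg_j(1-g_j)$ is $O(1)$-Lipschitz, so $\operatorname{Cov}_Q(R_j,Y_j)=q_j(1-q_j)c_j(H_j(x))+O(\sqrt{\ell_j})$. Passing to logits with the help of (7),
$$\operatorname{logit}p_j(x)-(x-\beta j)=b_jc_j(H_j(x))-\sum_{l>j}b_lk_l(x)+\mathrm{err}_j.\tag{8}$$
We have extended the sum beyond $I_a$. This costs $O(m^{-9})$, because $l-H_l(x)\ge L(\beta l-x_+)/2$ implies
$$|k_l(x)|\lesssim e^{-(\beta l-x_+)/4}.\tag{9}$$
Since $\ell_l\ge\zeta L$ and $|I_a|\lesssim L\log m$, Cauchy–Schwarz gives
$$\|\mathrm{err}\|_2\lesssim\rho:=\zeta^{-3/2}(L^{-1/2}\Delta+\Delta^2)\log m+m^{-8}.$$

*Inversion.* Subtract (8) at the two thresholds. The shift $\eta_j$ cancels. We obtain a nonnegative vector $v$ with $\|v\|_2\lesssim\tau+\rho$ such that
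$$|b_j|\,\big|c_j(H_j(\xi_j+1))-c_j(H_j(\xi_j))\big|\le v_j+\sum_{l>j}|b_l|\,|k_l(\xi_j+1)-k_l(\xi_j)|.$$

If $\beta j\ge w$, then $H_j'=L(F(x)-F(x-\beta j))\ge L/4$ between the thresholds. By (9), with $C$ independent of $w$,
$$\delta_j\le Cv_j+Ce^{-w/4}\sum_{l>j}\beta e^{-\beta(l-j)/4}\delta_l.$$
Fix $w$ so that the convolution on the right has $\ell_2$ operator norm at most $1/2$. Then $\|(\delta_j)_{j\ge wL}\|_2\lesssim\|v\|_2$.

If $\beta j<w$, then $H_j'\asymp j$, so the left side is comparable to $e_j:=\beta j\delta_j$. For $l<wL$ we have $|(c_lg_l')'|\lesssim\beta$, hence $|k_l'|\lesssim\beta l$. For larger $l$ we use (9) and Cauchy–Schwarz. This gives
$$e_j\lesssim v_j+L^{-1/2}\|v\|_2+\sum_{j<l<wL}e_l/l.$$
Now $\prod_{\zeta L<l<wL}(1+O(1/l))\le\zeta^{-O(1)}$. So the discrete Gronwall inequality bounds the last sum by $\zeta^{-O(1)}L^{-1/2}\|v\|_2$.

Altogether, for an absolute constant $C'\ge1$,
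$$\Delta\le\zeta^{-C'}\big(\tau+(L^{-1/2}\Delta+\Delta^2)\log m\big).$$
Choose $\alpha$ so that $\zeta^{-C'}\le\tau^{-1/8}$. As $L^{-1/2}\lesssim\tau^{5/2}$, the terms containing $\Delta$ can be absorbed, and $\Delta\le\tau^{3/4}$. The bound on the shifts follows from (7). ∎

We now use downward induction on $j>J_0$. If $\|(\delta_l)_{l>j}\|_2\le\tau^{3/4}$, then $|p_j-\Phi_j|\lesssim\tau^{3/4}$ by (6). Lemma B.1 gives $\delta_j\lesssim\tau^{3/8}$, so Lemma B.2 applies with $j_*=j$. Therefore
$$\|(\delta_j)_{j>J_0}\|_2\le\tau^{3/4},\qquad\sum_{j>J_0}(\eta_j-\beta j)^2\le\tau.\tag{10}$$

### B.3 Early items

**Lemma B.3** *We have $\sum_{j=2}^{J_0}\beta_j\lesssim\zeta$, and $(j-1)\beta_j+|\eta_j|\lesssim\zeta^{1/8}$ for all $j\le J_0$.*

*Proof.* Let $U_j=N_j(0)/j$ and $v_j=\mathbb EU_j$. By convexity of $g_{j,\beta_j}$,
$$(j-1)(v_{j-1}-v_j)=v_j-p_j(0)=\mathbb E[U_j-g_{j,\beta_j}(jU_j)]\gtrsim\min\{1,j\beta_j\}\,\mathbb E[U_j(1-U_j)].$$
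So $v_j$ is nonincreasing. By (A) and $\eta_1\ge-\tau$, we have $v_1\le1/2+2\tau$. By (6) and (10), $v_{J_0}\ge1/2-O(\zeta)$. Condition (B) gives $\operatorname{Var}U_j\le1/(4j)+\tau$, so $\mathbb E[U_j(1-U_j)]\ge1/10$ for $j\ge2$. Summing,
$$\sum_{j=2}^{J_0}\min\{1,j\beta_j\}/j\lesssim\zeta.\tag{11}$$
For $j\le\zeta^{-1/2}$, these bounds give $(j-1)\beta_j\lesssim\zeta^{1/2}$ and $p_j(0)=1/2+O(\zeta^{1/2})$. Hence $|\eta_j|\lesssim\zeta^{1/2}$.

For larger $j$ we use downward induction, assuming $l\beta_l\le1$ for $j<l\le J_0$. By (11), $B=\sum_{j<l\le J_0}\beta_l\lesssim\zeta$. At a cost of $O(\tau^{3/4})$ in total variation, start (2) from $N_{J_0}^\circ(x)$. This variable lies stochastically between $\mathrm{Bin}(J_0,F(x-\zeta))$ and $\mathrm{Bin}(J_0,F(x))$.

If (2) is started from $\mathrm{Bin}(J_0,u)$, then $N_j$ has the law of $\#\{i\le j:X_i\le u\}$ in the lifted model on $[J_0]$ with $\beta_2,\dots,\beta_j$ set to zero. In that model, given the later coordinates, $X_1,\dots,X_j$ are i.i.d. with a density that varies by a factor of at most $e^B$.

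Consequently $N_j(x)$ lies stochastically between $N_j^\circ(x-\zeta-B)$ and $N_j^\circ(x+\zeta+B)$. With (A), this shows $\sup_x|\Phi_j(x)-F(x-\eta_j)|\lesssim\zeta$. Lemma B.1 with $\kappa=\zeta^{1/4}$ completes the induction. The bound on the sum follows from (11). ∎

**Lemma B.4** *Consider a generalized model on $J$ items in which every row of $W$ has $\ell_1$ norm at most 1. For fixed $r$, the $r$-th finite differences of $D_j(k)=\mathbb P(\sigma(j)\le k)$ are $O_r(J^{-r})$.*

*Proof.* For a tuple $a$ of $r$ distinct items, let $f_a(k)$ be the probability that they occupy positions $k,\dots,k+r-1$ in order. Given the order of the other items, all placements of $a$ have weights within a factor $e^r$ of each other. So $f_a=O_r(J^{-r})$. Moreover,
$$f_a(k+1)-f_a(k)=\sum_{i\notin a}\big(f_{(i,a)}(k)-f_{(a,i)}(k)\big)=\sum_{i\notin a}\big(1-e^{\sum_{l\in a}W_{il}}\big)f_{(i,a)}(k).$$
The coefficients do not depend on $k$ and have absolute sum $O_r(1)$. Iterate, starting from $f_{(j)}(k)=D_j(k)-D_j(k-1)$. ∎

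### B.4 Completing the proof

Let $J=\min\{m,\lfloor\zeta^{1/10}L\rfloor\}$. Put $\eta_j^\circ=\eta_j$ for $j\le J_0$ and $\eta_j^\circ=\beta j$ otherwise. Let $\pi$ rank the items by increasing $\eta_j^\circ$. By Lemma B.3, $\pi$ fixes every $j>J$. Sorting is a contraction in $\ell_2$, so (10) gives
$$\sum_{j\le J}(\eta_j-\beta\pi(j))^2\lesssim\tau+\sum_{k\le\ell}(\eta_{(k)}-\beta k)^2.\tag{12}$$

Let $Q^*\in\mathcal R_\phi$ have center $\pi$. Under both $P$ and $Q^*$, the order of $[J]$ is independent of $(R_l)_{l>J}$. The two laws of $(R_l)_{l>J}$ differ by $O(\tau^{3/4})$. It remains to compare the lifts of the two models restricted to $[J]$.

By Lemma B.3 and (10), in both restrictions the row $\ell_1$ norms and the Frobenius norm of $W$ are $O(\zeta^{1/10})$. By Lemma A.2, each lift is within $O(\zeta^{1/10})$ of the product of its marginals. We compare these marginals.

For the restriction of $P$, the $j$-th marginal has distribution function $G_j(u)=\mathbb ED_j(\mathrm{Bin}(J,u))$. This is a Bernstein polynomial, so Lemma B.4 gives $\|G_j^{(r)}\|_\infty=O_r(1)$.

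We have $p_j(x)=\mathbb ED_j(N_J(x))$, and $D_j(N_J^\circ(x))$ has variance $O(1/J)$. So (6) gives
$$p_j(x)=\mathbb ED_j(N_J^\circ(x))+O(\tau^{3/4}J^{-1/2}).$$
Put $u(x)=\mathbb EN_J^\circ(x)/J$. The second differences of $D_j$ are $O(J^{-2})$, so $\mathbb ED_j(N_J^\circ(x))=G_j(u(x))+O(1/J)$.

Define $\Gamma_\eta(u(x))=F(x-\eta)$. In the variable $F(x)\in[0,1]$, the function $F(x-\eta)$ is a Möbius map, and $u$ is an average of such maps with derivative bounded below. Hence $\Gamma_\eta(u)$ has bounded derivatives of each fixed order in $(\eta,u)\in[-1,1]\times[0,1]$.

For $j\le J$, the integers $x_j$ take $O(1)$ values. So (A) and the preceding estimates give $\sum_{j\le J}\|G_j-\Gamma_{\eta_j}\|_{L^2}^2\lesssim\tau$. Apply the interpolation inequality $\|f'\|_{L^2}\le C_r\|f\|_{L^2}^{1-1/r}\|f\|_{H^r}^{1/r}$ on $[0,1]$ with $r=200$, and then Hölder's inequality:
$$\sum_{j\le J}\|G_j'-\Gamma_{\eta_j}'\|_{L^2}^2\lesssim\tau^{1-1/r}m^{1/r}\le\tau^{1/2}.$$
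By Lemma 6.1, the same holds for $Q^*$ with shifts $\beta\pi(j)$.

All the marginal densities are bounded below, and $\|\Gamma_\eta'-\Gamma_{\eta'}'\|_{L^2}\lesssim|\eta-\eta'|$. So the squared Hellinger distance between the two products is $O(\tau^{1/2}+\sum_{j\le J}(\eta_j-\beta\pi(j))^2)$. Together with (12), this proves the theorem. ∎

## C Proof of Theorem 6.3

Take $c_0=\min\{c_1/2,1/400\}$. Put $h=c_2\varepsilon/\sqrt m$ and $n=\lceil C_2m/(\varepsilon^2\log m)\rceil$, where $c_2$ is small and $C_2$ is then chosen large. Each step uses $O(n)$ fresh samples. Let $\gamma=C\sqrt{\log m/n}$ with $C$ a large constant. Then $m^{-0.51}\le\gamma\lesssim m^{-1/2}\log m$.

**Step 0.** Suppose $1-\phi\ge m^{-1/10}$. Estimate, to within $\gamma$, all the numbers
$$D_{ab}=\mathbb P(\sigma(b)=\sigma(a)+1)-\mathbb P(\sigma(a)=\sigma(b)+1).$$
Draw an arc $a\to b$ if the estimate exceeds $m^{-0.4}/2$. In every generalized model, swapping the adjacent pair shows that $D_{ab}\le0$ when $b$ precedes $a$ in the center. So the graph is acyclic, and a Hamiltonian path, if there is one, is the center. Reject if there is none. Otherwise apply Proposition 5.1 with $\delta=1/m$.

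Under the null, the path is present. To see this, reveal the ranking from the top. Each position holds the best remaining item with conditional probability at least $1-\phi$. The event $V_j=V_{j+1}=0$ has probability at least $(1-\phi)^2$. It is decided when $j$ is revealed, and on it $j+1$ is the best remaining item. Hence $D_{j,j+1}\ge(1-\phi)^4\ge m^{-0.4}$.

From now on $\beta\le2m^{-1/10}$.

**Step 1.** Let $\mathcal X=\frac1m\mathbb Z\cap[-2m,2m]$. For $x\in\mathcal X$, estimate all $p_j(x)$ and all $\operatorname{Cov}(Y_i(x),Y_j(x))$ with $i\ne j$. By Hoeffding's inequality, all errors are at most $\gamma$ with probability $1-1/m$. We condition on such an outcome.

Let the *anchor* $x_j$ be the least integer in $[0,m]$ with $\hat p_j(x_j)\ge0.1$. Put $\hat\eta_j=x_j-\operatorname{logit}\hat p_j(x_j)$. Reject if any of the following occurs:

- some anchor does not exist, or some $\hat p_j(x_j)>0.9$;
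- some estimated covariance exceeds $\gamma$ in absolute value;
- $|\hat\eta_{(k)}-\beta k|>20\gamma$ for some $k$.

Null models pass, by Lemma 6.1. If the step is passed, put $\eta_j=x_j-\operatorname{logit}p_j(x_j)$. Then $|\eta_{(k)}-\beta k|\le40\gamma$ and $|x_j-\eta_j|\le3$, and all covariances are at most $2\gamma$ in absolute value. There are $O(m/\ell)$ anchors in use, each shared by $O(\ell)$ items. Among the hypotheses of Theorem 6.2, only (A) remains.

**Step 2.** For an anchor $x'$, a point $x\in\mathcal X$ and the items with $x_j=x'$, put
$$T_j=F(x'-x)\,p_j(x)(1-p_j(x'))-F(x-x')\,p_j(x')(1-p_j(x)).$$
This equals $p_j(x)-F(x-\eta_j)$ times a convex combination of $p_j(x')$ and $1-p_j(x')$. We test $T=0$ against $\|T\|_2^2\ge\theta:=c\tau^2\ell/m$, with $c$ small.

Estimate $p(x)$ and $p(x')$ from separate batches of size $n'=\lfloor n/\log^2m\rfloor$. This gives an unbiased estimate $\hat T$. Its covariance matrix $\Sigma$ has diagonal entries $O(1/n')$ and other entries $O(\gamma/n')$. The inner product of two independent copies of $\hat T$ has mean $\|T\|_2^2$ and variance
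$$\operatorname{tr}\Sigma^2+2T^\top\Sigma T\lesssim\frac{\ell+\ell^2\gamma^2}{n'^2}+\frac{1+\ell\gamma}{n'}\|T\|_2^2=o(\theta^2+\theta\|T\|_2^2).$$
The last step uses $\ell^{-1/2}\log^4m=o(\tau^2)$.

Compare this inner product with $\theta/2$, and take the majority of $O(\log m)$ repetitions. This is correct for all pairs $(x,x')$ with probability $1-1/m$. Reject if any pair fails.

If all pairs pass, the sum in (A) is at most $\tau^2/10$ for $z\in\frac1m\mathbb Z\cap[-m,m]$. Each $p_j$ is monotone, so (A) follows for all real $z$.

**Step 3.** Put $a_j=1-p_j(0)$ and $a_k^\circ=F(\beta k)$. Items with anchor 0 have $a_j=F(\eta_j)$. The others have $a_j\ge0.89$ and, by (A), $\eta_j\ge2$. So for $k\le\ell$,
$$a_{(k)}=F(\eta_{(k)})\in[0.4,0.8],\qquad|a_{(k)}-a_k^\circ|\lesssim\gamma.$$

Let $\kappa$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Put $f_0(u)=\mathbb 1\{u\le0\}+C(1+|u|)^{-4}$ and $f=\kappa*f_0$. For large $C$,
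$$0\le f(u)-\mathbb 1\{u\le0\}\lesssim(1+|u|)^{-4}.$$
For $y\in[0.4,0.8]$, put $s^2=y(1-y)/(nh^2)$. Let $f_y=\kappa_y*f_0$, where $\hat\kappa_y(\omega)=\hat\kappa(\omega)e^{s^2\omega^2/2}$. Then $f_y*\mathcal N(0,s^2)=f$. The supremum and the total variation of $f_y$ are $O(e^{s^2})$. This is $O(m^{0.01})$ when $C_2$ is large, and here we gain the factor $\log m$.

Let $\hat a_j$ be the estimates from Step 1, and let $\tilde a_j$ be fresh empirical means of $n$ samples. Define
$$\hat S(y)=\#\{j:\hat a_j<y-\gamma\}+\sum_{j:|\hat a_j-y|\le\gamma}f_y\Big(\frac{\tilde a_j-y}h\Big).$$
Reject if
$$\int_{0.4}^{0.8}\Big(\hat S(y)-\sum_kf\Big(\frac{a_k^\circ-y}h\Big)\Big)_+dy>m^{0.9}\gamma.$$
Also run the mirror image of this check, which counts from the right. The integrals can be evaluated to inverse polynomial accuracy in polynomial time.

Let $S(y)$ be obtained from $\hat S(y)$ by replacing each summand with $f((a_j-y)/h)$. Then
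$$\#\{j:a_j\le y\}\le S(y)\le\sum_jf\big((a_j-y)/h\big).\tag{13}$$
Let $\nu(y)$ be the number of summands, so $\int\nu\le2m\gamma$. By the Berry–Esseen theorem and $|a_j-y|\le2\gamma$, each summand has bias $O(m^{0.01}\gamma)$.

For i.i.d. pairs of bits, the correlation between any function of the first bits and any function of the second bits is at most the absolute correlation of one pair [20]. So distinct summands have correlation $O(\gamma)$. Therefore
$$\mathbb E\int|\hat S-S|\lesssim m^{0.01}\int(\sqrt\nu+\nu\sqrt\gamma)\lesssim m^{0.01}(\sqrt{m\gamma}+m\gamma^{3/2})\lesssim m^{0.8}\gamma.$$
Thus $\int|\hat S-S|\le m^{0.9}\gamma$ except with probability $O(m^{-0.1})$. On this event, null models pass by (13).

Conversely, suppose the check is passed on this event. Then
$$\#\{j:a_j\le y\}\le\#\{k:a_k^\circ\le y\}+e(y)+\xi(y),$$
where $\xi\ge0$, $\int\xi\le2m^{0.9}\gamma$, and $e(y)=C\sum_k(1+|a_k^\circ-y|/h)^{-4}$. The $O(\ell)$ points $a_k^\circ\le0.9$ have spacing $\asymp\beta$. Hence
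$$\beta e(y)\lesssim h+\beta,\qquad\int e\lesssim\ell h,\qquad\int e(y)(a_1^\circ-y)_+\,dy\lesssim mh^2.$$

We use the identity
$$\sum_{k\le\ell}(a_k^\circ-a_{(k)})_+^2=2\int\sum_{k\le\ell}(a_k^\circ-y)\,\mathbb 1\{a_{(k)}\le y<a_k^\circ\}\,dy.$$
The indices that contribute at $y$ are among the first $e(y)+\xi(y)$ indices with $a_k^\circ>y$. Each of the first $\lfloor e(y)\rfloor$ contributes at most $\beta e(y)+(a_1^\circ-y)_+$. Each of the others contributes $O(\gamma)$. So the sum is
$$O(mh^2+h+\gamma+m^{0.9}\gamma^2)=O(c_2^2\varepsilon^2).$$
The mirror check bounds the negative parts in the same way.

Hence $\sum_{k\le\ell}(\eta_{(k)}-\beta k)^2\lesssim c_2^2\varepsilon^2$. For small $c_2$, Theorem 6.2 gives $\mathrm{d_{TV}}(P,\mathcal R_\phi)\le\varepsilon$. ∎

## D Proof of Theorem 6.4

Choose a large constant $C_3$, then a large constant $C_4$, and then a small constant $\kappa$. Put
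$$M=\lceil20\log m\rceil,\qquad K=C_3M,\qquad t=C_4\varepsilon K/\sqrt m,\qquad D=\kappa\log m.$$
We show that $n$ samples do not suffice if $nt^2\le\kappa^2\log m$. This gives the theorem.

### D.1 The two models

Let $w$ be the indicator of $[-\frac14,\frac14]$, convolved with the uniform density on $[-\frac1{16},\frac1{16}]$ and with $2M$ uniform densities on $[-\frac1{32M},\frac1{32M}]$. This is a standard cutoff [11]. It is supported in $[-\frac38,\frac38]$ and equals 1 on $[-\frac18,\frac18]$. It satisfies $|w'|\lesssim1$ and $|w^{(r)}|\le(32M)^r$ for $r\le M+1$.

Put $\varrho(y)=w(y)\sin(Ky)/(4K)$, so that $|\varrho'|\le1/2$. Let $u_j=(2j-1-m)/m$, and define the increasing sequence $y_j$ by $y_j+\varrho(y_j)=u_j$.

The null model $P_0$ has $\beta=t/m$. The alternative $P_1$ has
$$\beta_j=\frac tj\Big(y_j-\frac1{j-1}\sum_{i<j}y_i\Big)>0.$$
Both have the identity as center. The formula for $\beta_j$ is $t$ times the increment of the running mean of $y$. Telescoping shows that the row sums of $W$ are $t(y_j-\bar y)$ for $P_1$, where $\bar y$ is the mean of $y$. For $P_0$ they are $tu_j$.

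Let $d_j=y_j-u_j=-\varrho(y_j)$. Then $|d_j|\lesssim1/K$, $\|d\|_2^2\asymp m/K^2$, and $d_j=0$ for $j\le m/4$. The integral of $\varrho(1+\varrho')$ over any interval is $O(K^{-2})$. So the partial sums of $d_j$ are $O(m/K^2)$. By summation by parts, this remains true after multiplying $d_j$ by a fixed Lipschitz function of $u_j$. Consequently, for $P_1$,
$$\beta_j=\frac tm\Big(1+\frac{2d_j}{1+u_j}+O(K^{-2})\Big).$$
With $q(y)=(y^2-1)/2$, it follows that
$$\begin{aligned}(Wy)_j&=\beta_j\sum_{i<j}y_i-\sum_{l>j}\beta_ly_l=t\Big(q(u_j)+\frac{(u_j-1)d_j}2+O(K^{-2})\Big)\\&=t\Big(q(y_j)+\frac{1+y_j}2\varrho(y_j)+O(K^{-2})\Big).\end{aligned}$$

Define the function $z$ by
$$z(y)(1+\varrho'(y))=\frac{1+y}2\Big(\varrho(y)-\frac{(w^2\cos2Ky)'}{64K^2}\Big),$$
and put $z_j=z(y_j)$. The bracket equals $\varrho(1+\varrho')+O(K^{-2})$. Hence
$$(Wy)_j=t\big(q(y_j)+z_j+O(K^{-2})\big).\tag{14}$$
We call $(y_j,z_j)$ the *alternative type* of item $j$, and $(u_j,0)$ its *null type*. Equation (14) also holds for $P_0$ with the null types.

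Split the items into *groups*, the residue classes modulo $\lfloor m^{0.99}\rfloor$. Each group has size of order $G=m/\lfloor m^{0.99}\rfloor\asymp m^{0.01}$. Combine the groups into *blocks* of size $\asymp m^{0.9}$.

**Lemma D.1** *Let $\Phi$ be holomorphic on $\{|y|<3,\ |z|<1/t\}$, with values of norm at most $S$ in a Hilbert space. For every group $I$,*
$$\Big\|\sum_{j\in I}\big(\Phi(y_j,z_j)-\Phi(u_j,0)\big)\Big\|\lesssim Sm^{-0.98}.$$

*Proof.* By Cauchy's estimates, $\Phi(y,z)=f_0(y)+zf_1(y)+O(St^2)$ for $|z|\le1$, where $\|f_0\|,\|f_1\|\le S$. The remainders contribute $O(SGt^2)$.

What is left is a sum, over a lattice of spacing $2/G$, of a function of $u$ supported in $[-\frac12,\frac12]$. Its 200th derivative is $O(SK^{200})$. By Poisson summation, the sum equals, up to $O(S/m)$,
$$\frac G2\int\big(f_0\varrho'+f_1z(1+\varrho')\big)\,dy.$$
After one integration by parts, this integral is a bounded combination of integrals $\int w^if(y)e^{\pm\mathrm i\,iKy}dy$ with $i\in\{1,2\}$. Here $f$ is holomorphic and $O(S)$ on $|y|<2$. The $M$-th derivative of $w^if$ is at most $S(CM)^M$. Integrating by parts $M$ times bounds each integral by $S(CM/K)^M\le Se^{-M}$, if $C_3$ is large. ∎

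In particular, $|\bar y|\lesssim m^{-0.99}$.

### D.2 Simplifying the interactions

Put $k(x,x')=\frac12\operatorname{sgn}(x-x')-(x-x')$ and $\chi(x)=\int_0^1k(x,x')(x'-\frac12)\,dx'$. Both integrate to zero in each variable.

In this subsection $(y_j,z_j)$ may denote either type. Let $\mu=\bigotimes\mu_j$, where $\mu_j$ has density proportional to $e^{ty_jx}$ on $[0,1]$. Put
$$\tilde k_{ij}=k(x_i,x_j)-ty_j\chi(x_i)+ty_i\chi(x_j).$$
Under $\mu$, the conditional mean of $\tilde k_{ij}$ given either variable is $O(t^2)$. By (1), the lift of $P_0$ or $P_1$ is exactly $\mu^Z$, with
$$Z=-t\bar y\sum_jx_j+t\sum_j(Wy)_j\chi(x_j)+\sum_{i<j}W_{ij}\tilde k_{ij}.$$

Let $s_D(v)=\frac2\pi\int_0^{Dv}\frac{\sin r}r\,dr$. This function is odd and entire. For real $v$, we have $|s_D(v)-\operatorname{sgn}v|\lesssim1/(1+D|v|)$. For complex $|v|\le4$, we have $|s_D|,|s_D'|\le m^{0.001}$ if $\kappa$ is small. Define the *surrogate* $\mu^{\tilde Z}$ by
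$$\tilde Z=t^2\sum_j(q(y_j)+z_j)\chi(x_j)+\frac tm\sum_{\substack{i<j\\\text{in different blocks}}}s_D(y_i-y_j)\tilde k_{ij}.$$
This definition also makes sense when some groups have null types and the others have alternative types. In all cases,
$$[Z],[\tilde Z]\lesssim t+\sqrt m\,t^2=o(1).\tag{15}$$

For $P_0$ and $P_1$, equation (14) and $\beta_j=(t/m)(1+O(1/K))$ give
$$[Z-\tilde Z]^2\lesssim t^2(K^{-2}+D^{-1}+m^{-0.1})+m\big(t|\bar y|+t^2K^{-2}+t^3\big)^2\lesssim t^2/D.$$
By Lemma A.2, replacing $n$ samples of either model by $n$ samples of its surrogate costs $O(\sqrt{nt^2/D})=O(\sqrt\kappa)$ in total variation.

The density of $\mu$ has $L^2$ norm $e^{O(mt^2)}=e^{O(\log^2m)}$. Two applications of Cauchy–Schwarz therefore give the following.

$(*)$ An event of Lebesgue measure $e^{-\Omega(m^{0.2})}$ has probability at most $e^{-m^{0.1}}$ under every $\mu^Z$ and $\mu^{\tilde Z}$ above.

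### D.3 The alternative is far from every Mallows model

Let $Q$ be a Mallows model with center $\pi$ and $\beta=t'/m$.

Suppose $t'>m^{-0.4}$. By Lemma A.1 with $\phi=1$, the Hellinger affinity between $Q$ and the uniform law is $e^{-\Omega(m^{0.2})}$. So the set where the lifted density of $Q$ exceeds 1 has Lebesgue measure $e^{-\Omega(m^{0.2})}$ and $Q$-probability $1-o(1)$. By $(*)$, $\mathrm{d_{TV}}(P_1,Q)=1-o(1)$.

Suppose $t'\le m^{-0.4}$. As in (15), the lift of $Q$ is within $O(t'+\sqrt m\,t'^2)$ of the product $\mu'$ with tilts $t'u_{\pi(j)}$. Likewise, the lift of $P_1$ is within $O(t+\sqrt m\,t^2)$ of $\mu$. Let $\Delta$ be the Euclidean distance between the two vectors of tilts. The rearrangement inequality and $|\langle u,d\rangle|\lesssim m/K^2$ give
$$\Delta^2\ge\|(t-t')u+td\|_2^2\gtrsim m\max\{t,t'\}^2/K^2.$$

We claim $\mathrm{d_{TV}}(\mu,\mu')\gtrsim\min\{1,\Delta\}$. For $\Delta\ge1$, this follows from the product formula for Hellinger affinity. For $\Delta\le1$, the likelihood ratio $\Lambda$ satisfies $\|\Lambda-1\|_2\asymp\|\Lambda-1\|_4\asymp\Delta$, and Hölder's inequality gives $\|\Lambda-1\|_1\gtrsim\Delta$.

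Both approximation errors are $o(\min\{1,\Delta\})$. Hence $\mathrm{d_{TV}}(P_1,\mathcal R)\gtrsim\min\{1,C_4\varepsilon\}$. For large $C_4$ and small $\varepsilon_0$, the distance exceeds $\varepsilon$. The same holds for every relabeling of $P_1$.

### D.4 The two mixtures are close

Relabel the items by a uniformly random permutation within each block, and then draw $n$ samples of the surrogate. We pass from null to alternative types one group at a time, and show that each step costs $O(m^{-1.2})$ in total variation.

Fix a group $I$ in a block $B$. By convexity, we may fix the relabeling outside $B$. Write $x_{js}$ for coordinate $j$ of sample $s$. An item of $B$ with type $(y,z)$ and coordinate $x$ contributes $f+h_s$ to the exponent of sample $s$, where
$$f=ty(x-\tfrac12)+t^2(q(y)+z)\chi(x),$$
$$h_s=\frac tm\sum_{j\notin B}s_D(y-y_j)\big(k(x,x_{js})-ty_j\chi(x)+ty\chi(x_{js})\big).$$
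The remaining terms involve neither the types nor the coordinates in $B$.

Call sample $s$ *good* if $|\sum_{j\notin B}s_D(y-y_j)k(x,x_{js})|\le m^{0.65}$ for all $x\in[0,1]$ and all complex $|y|<3$. Under Lebesgue measure, this fails with probability at most $e^{-m^{0.2}}$. To see this, apply Hoeffding's inequality on a net of mesh $1/m$ in $y$ and $m^{-1/2}$ in $x$. Each cell in $x$ contains $O(\sqrt m)$ points, except with probability $e^{-\Omega(\sqrt m)}$.

By $(*)$ and Markov's inequality, all but $n/m$ samples are good, except with probability $m^{-10}$. Call such data outside $B$ *typical*.

On the domain of Lemma D.1 we have $|f|\lesssim t$. Since $\chi(x')=-\int k(x,x')(x-\frac12)\,dx$, good samples satisfy
$$\|h_s\|_\infty\lesssim tm^{-0.35},\qquad\Big|\int h_s\,dx\Big|\lesssim t^2m^{-0.35}.$$
All samples satisfy these bounds with $m^{0.001}$ in place of $m^{-0.35}$.

*The data outside $B$.* Its marginal density depends on the types in $B$, up to normalization, through the product over $B$ of
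$$\Psi(y,z)=\prod_s\frac{\int e^{f+h_s}dx}{\int e^fdx}.$$
This product is unchanged by relabeling within $B$. For typical data, $\log\Psi$ is holomorphic and
$$|\log\Psi|\lesssim\sum_s\Big(\Big|\int h_s\Big|+t\|h_s\|_\infty+\|h_s\|_\infty^2\Big)\lesssim m^{-0.3}.$$
By Lemma D.1, the two marginal densities are proportional on typical data, up to a factor $1+O(m^{-1.28})$. So they differ by $O(m^{-1.28})$ in total variation.

*The data inside $B$.* Given typical outside data, the data of $B$ is a uniform shuffle of independent vectors in $[0,1]^n$. Their densities are $p_{y,z}\propto\prod_se^{(f+h_s)(x_s)}$. We have $\sum_s\|f+h_s\|_\infty^2\lesssim\kappa^2\log m$. For small $\kappa$, this has two consequences.

- The map $(y,z)\mapsto p_{y,z}-1\in L^2$ is holomorphic, with norm at most $S=m^{0.001}$.
- By Hoeffding's inequality, the densities of all items of $B$ are at least $m^{-0.01}$ on a common set $\Omega$ of measure at least $1-m^{-19}$.

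So each item of $B\setminus I$ can be generated as follows. With probability $m^{-0.01}/2$ it is a *clone*, drawn uniformly from $\Omega$. Otherwise it is drawn from a residual law.

Reveal which items are clones and the values of the other items of $B\setminus I$. Up to an error of $m^{-10}$, there are at least $m^{0.88}$ clones and they are uniform on $[0,1]^n$. By data processing, it remains to compare the two shuffles of $I$ with the clones. Let $N\ge m^{0.88}$ be the total number of these vectors.

Write $v_a=p_{y_a,z_a}-1$. The density of the shuffle is $\mathbb E_\iota\prod_{a\in I}(1+v_a(x_{\iota(a)}))$, where $\iota:I\to[N]$ is a uniform injection. Expand this product by degree. If a kernel $g$ of $r$ variables is centered in each variable, then its evaluations on different $r$-sets are orthogonal. So its average over injections has $L^2$ norm at most $\binom Nr^{-1/2}\|g\|_2$.

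The kernels of degree one and two are
$$\sum_av_a\qquad\text{and}\qquad\frac12\Big(\sum_av_a\Big)^{\otimes2}-\frac12\sum_av_a^{\otimes2}.$$
Apply Lemma D.1 to $v$ and to $v^{\otimes2}$. When the types of $I$ are switched, both kernels change by $O(m^{-0.96})$. They contribute $O(m^{-0.96}N^{-1/2})=O(m^{-1.4})$.

For either choice of types, the higher degrees contribute at most
$$\sum_{r\ge3}\binom{|I|}rS^r\binom Nr^{-1/2}\le\sum_{r\ge3}\Big(\frac{|I|S}{\sqrt N}\Big)^r\lesssim m^{-1.28}.$$
Thus one step costs $O(m^{-1.2})$, and the at most $m^{0.99}$ steps cost $o(1)$ in total.

By Section D.2, $n$ samples from a random relabeling of $P_0$ and $n$ samples from a random relabeling of $P_1$ are at total variation distance $O(\sqrt\kappa)+o(1)$. This is below $1/3$ for small $\kappa$, so no test has both error probabilities at most $1/3$. ∎
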